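# All symmetries of the proximal average for saddle functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bijections between sets of proper and closed saddle functions that commute with the proximal average are determined, when the total number of variables is at least two. No continuity or monotonicity is assumed. Up to a shift and an added affine function, which may depend on the function being transformed, each such bijection is built from partial conjugacy, conjugacy, a rescaling, and an orthogonal change of variables. For functions with a saddle point of value zero at the origin, the symmetry group is found exactly and saddle conjugacy is characterized within it. In one variable, the classification fails.

## 1 Introduction

The proximal average of convex functions, introduced in [4] and developed in [3], commutes with convex conjugacy. Goebel [10] extended it to saddle functions, where it has two parameters, and showed that it commutes with partial conjugacy and with saddle conjugacy. This paper asks what else it commutes with.

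The answer is simplest for saddle functions on $\mathbb R^m\times\mathbb R^n$ with a saddle point of value zero at the origin. When $m+n\ge2$, the bijections that preserve one fixed proximal average form a finite-dimensional group: the product of a two-element group, generated by conjugacy of the convex parents, and the group of similarities of $\mathbb R^{m+n}$. Up to isomorphism, each involution in this group is either a reflection or the saddle conjugacy for some splitting of the variables. A single average determines $m+n$ and nothing more. When $m,n\ge1$, the whole two-parameter family of averages determines the pair $\{m,n\}$. Its symmetries are generated by saddle conjugacy, the exchange of the two players, and changes of units and of orthonormal coordinates.

The model for such results is the theorem of Artstein-Avidan and Milman [2], extended in [12], which describes the bijections of convex functions that preserve or reverse order. Here nothing is assumed about order, and some of the symmetries neither preserve nor reverse it. The problem reduces instead to finding the surjective linear isometries of the space of functions with Lipschitz gradient, modulo affine functions. To my knowledge, these have not been described before. The closest results concern other spaces. For Lipschitz functions, isometries over a large class of metric spaces are described in [7], through extreme points of the predual ball, and automatic weak$^*$ continuity of surjective isometries is proved in [1]. For the Sobolev spaces $W^{k,1}$, see [11].

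## 2 Background

### 2.1 Proximal average for convex functions

Let $\Gamma_N$ be the set of proper, lower semicontinuous, and convex functions on $\mathbb R^N$, let $f^*$ be the conjugate of $f\in\Gamma_N$, and let $j(z)=\frac12|z|^2$. For $\mathbf f=(f_1,\dots,f_r)$ in $\Gamma_N$ and positive weights $\lambda=(\lambda_1,\dots,\lambda_r)$ with sum $1$, the *proximal average* with parameter $1$ is

$$\mathcal P(\lambda,\mathbf f)(z)=\inf\Big\{\sum\lambda_i(f_i+j)(z_i)\ \Big|\ \sum\lambda_iz_i=z\Big\}-j(z).$$

Let $C^{1,1}(\mathbb R^N)$ be the space of differentiable functions $u$ with globally Lipschitz gradient, and let $\|u\|$ be the Lipschitz constant of $\nabla u$. Call $u$ *normalized* if $u(0)=0$ and $\nabla u(0)=0$. Let $K_N=\{u\mid\|u\|\le1\}$; equivalently, $u\in K_N$ if $j+u$ and $j-u$ are finite and convex. For $f\in\Gamma_N$, put

$$u_f(z)=2\inf_w\{f(w)+j(z-w)\}-j(z).$$

The following combines Moreau's description of envelopes [14] with [3, Theorem 6.2].

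**Theorem 2.1** *The mapping $f\mapsto u_f$ is a bijection from $\Gamma_N$ onto $K_N$. Furthermore, $u_{f^*}=-u_f$ and $u_{\mathcal P(\lambda,\mathbf f)}=\sum\lambda_iu_{f_i}$.*

The function $u_f$ is normalized if and only if $f(0)=0=\min f$. For $t>0$ and an orthogonal matrix $U$, replacing $f$ by $t^{-2}f(tU\cdot)$ replaces $u_f$ by $t^{-2}u_f(tU\cdot)$. For

$$f_{a,b,c}(z)=f(z+a)-b\cdot z+c,$$

completing a square gives

$$u_{f_{a,b,c}}(z)=u_f(z+a+b)+(a-b)\cdot z+j(a+b)-|b|^2+2c.\tag{1}$$

Every $d\in\mathbb R^N$ can be written uniquely as $d=a+b$ with $b\in\partial f(a)$. For these $a,b$, the function $C_df=f_{a,b,-f(a)}$ will be called the *recentering* of $f$. By (1), $u_{C_df}$ is the normalized function that differs from $u_f(\cdot+d)$ by an affine function.

### 2.2 Saddle functions

Let $\mathcal S_{m,n}$ be the set of equivalence classes of proper and closed saddle functions $h$ on $\mathbb R^m\times\mathbb R^n$, convex in the first variable and concave in the second; see [10] and [15, Section 34]. Put $N=m+n$. Partial conjugacy assigns to $[h]$ its *convex parent*

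$$f(x,q)=\sup_y\{h(x,y)+q\cdot y\},\qquad\text{for which}\qquad f^*(p,y)=\sup_x\{p\cdot x-h(x,y)\}.$$

This is a bijection from $\mathcal S_{m,n}$ onto $\Gamma_N$, and *each class will be identified with its convex parent*. With $R(x,q)=(x,-q)$, the saddle conjugate $[h^*]$ has the parent $f^*\circ R$, while the reflected function $h(x,-y)$ has the parent $f\circ R$.

Let $\mathcal S^0_{m,n}$ consist of the classes with a saddle point of value zero at the origin, that is, with $h(0,y)\le0\le h(x,0)$ for all $x,y$. This amounts to $f(0)=0=\min f$.

Given $\mu,\eta>0$, the proximal average $\mathcal P_{\mu,\eta}$ of saddle functions is defined in [10] through extremal convolution. Only the following description of it, contained in Theorem 3.3 and the proof of Lemma 3.8 there, is needed.

**Theorem 2.2** *Let $D=\operatorname{diag}(\mu^{1/2}I_m,\eta^{-1/2}I_n)$. In terms of convex parents,*

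$$\mathcal P_{\mu,\eta}(\lambda,f_1,\dots,f_r)\circ D=\mathcal P(\lambda,f_1\circ D,\dots,f_r\circ D).$$

One of $m,n$ may be $0$. The saddle functions are then concave or convex, and this formula serves as the definition. By Theorems 2.1 and 2.2, $\mathcal S^0_{m,n}$ is closed under all proximal averages.

### 2.3 Two facts about second derivatives

Let $\mathrm{Sym}_N$ be the space of symmetric $N\times N$ matrices, with the trace inner product $\langle\cdot,\cdot\rangle$ and the operator norm $|\cdot|$. The dual norm is the sum of the absolute values of the eigenvalues, and it is used for the total variation of $\mathrm{Sym}_N$-valued measures. For $A\in\mathrm{Sym}_N$, put $j_A(z)=\frac12z\cdot Az$.

The first fact is the extension theorem of Wells [16]; see also [13].

**Theorem 2.3** *Let $E\subset\mathbb R^N$ be closed, and let $v:E\to\mathbb R$, $G:E\to\mathbb R^N$ satisfy, for all $a,b\in E$,*

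$$\big|v(b)-v(a)-\tfrac12(G(a)+G(b))\cdot(b-a)\big|+\tfrac14|G(b)-G(a)|^2\le\tfrac14|b-a|^2.$$

*Then there is $u\in K_N$ with $u=v$ and $\nabla u=G$ on $E$.*

The second is [8, Theorem 1.1], applied to the double divergence.

**Theorem 2.4** *Let $\tau$ be a finite $\mathrm{Sym}_N$-valued measure with $\int\langle\nabla^2u,d\tau\rangle=0$ for all $u\in C_c^\infty(\mathbb R^N)$. At almost every point with respect to the singular part of $|\tau|$, the matrix $M=d\tau/d|\tau|$ satisfies $e\cdot Me=0$ for some unit vector $e$.*

## 3 Symmetries of the proximal average

In what follows, $N=m+n$ and $N'=m'+n'$ are positive. It is convenient to write $f^{[1]}=f$ and $f^{[-1]}=f^*$.

### 3.1 Definition and main results

A bijection $\Theta:\mathcal S_{m,n}\to\mathcal S_{m',n'}$, or $\Theta:\mathcal S^0_{m,n}\to\mathcal S^0_{m',n'}$, *carries $\mathcal P_{\mu,\eta}$ to $\mathcal P_{\mu',\eta'}$* if, for $\lambda=(\frac12,\frac12)$ and all $f_1,f_2$ in its domain,

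$$\Theta\,\mathcal P_{\mu,\eta}(\lambda,f_1,f_2)=\mathcal P_{\mu',\eta'}(\lambda,\Theta f_1,\Theta f_2).$$

It is an *isomorphism* if it carries $\mathcal P_{1,1}$ to $\mathcal P_{1,1}$. A *symmetry* is an isomorphism of a set onto itself. Theorem 2.2 reduces any other choice of parameters to this one.

**Theorem 3.1** *Let $N\ge2$. An isomorphism from $\mathcal S_{m,n}$ onto $\mathcal S_{m',n'}$, or from $\mathcal S^0_{m,n}$ onto $\mathcal S^0_{m',n'}$, exists if and only if $N'=N$. In that case:*

*(a) The isomorphisms from $\mathcal S^0_{m,n}$ onto $\mathcal S^0_{m',n'}$ are exactly the mappings*

$$(\Theta f)(z)=t^{-2}(C_df)^{[\varepsilon]}(tUz),\tag{2}$$

*where $\varepsilon=\pm1$, $t>0$, $U$ is orthogonal, and $d\in\mathbb R^N$. These data are determined by $\Theta$, and $\Theta$ preserves $\mathcal P_{1,1}$ for any number of functions and any weights.*

*(b) For every isomorphism $\Theta$ from $\mathcal S_{m,n}$ onto $\mathcal S_{m',n'}$ there exist $\varepsilon,t,U,d$ as above such that, for every $f$,*

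$$(\Theta f)(z)=t^{-2}(f_{a,b,c})^{[\varepsilon]}(tUz)$$

*for some $a,b,c$, which may depend on $f$ and satisfy $a+b=d$.*

Far fewer mappings respect the whole two-parameter family.

**Theorem 3.2** *Let $m,n,m',n'\ge1$ and let $\Theta:\mathcal S^0_{m,n}\to\mathcal S^0_{m',n'}$ be a bijection. The following are equivalent:*

*(a) For all $\mu,\eta>0$ there exist $\mu',\eta'>0$ such that $\Theta$ carries $\mathcal P_{\mu,\eta}$ to $\mathcal P_{\mu',\eta'}$.*

*(b) $\Theta$ is a composition of mappings of three kinds: saddle conjugacy; the passage from $h$ to $(y,x)\mapsto-h(x,y)$; and the passage from $h$ to $(x,y)\mapsto c\,h(t_1U_1x,t_2U_2y)$, with $c,t_1,t_2>0$ and $U_1,U_2$ orthogonal.*

*In particular, (a) implies $\{m,n\}=\{m',n'\}$.*

Both theorems are proved in Section 3.3. By Section 2.1, formula (2) says that

$$u_{\Theta f}=\varepsilon t^{-2}\,u_f\circ s\quad\text{up to an affine function},\qquad s(z)=tUz+d.\tag{3}$$

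It follows that saddle conjugacy could have been discovered from the proximal average alone, even from the one for convex functions.

**Corollary 3.3** *Let $N\ge2$. The group of symmetries of $\mathcal S^0_{m,n}$ is isomorphic to the product of $\{\pm1\}$ and the group of similarities of $\mathbb R^N$. If $\Theta$ is a symmetry with $\Theta^2=\mathrm{id}$, then for exactly one $k\in\{0,\dots,N\}$ there is an isomorphism $\Phi:\mathcal S^0_{k,N-k}\to\mathcal S^0_{m,n}$ such that $\Phi^{-1}\Theta\Phi$ is either the reflection $h(x,y)\mapsto h(x,-y)$ or saddle conjugacy.*

**Proof.** By (3), symmetries correspond bijectively to pairs $(\varepsilon,s)$. Under composition, the signs multiply and the similarities compose in reverse order. If $\Theta^2=\mathrm{id}$, then $s^2=\mathrm{id}$, so $s$ is the orthogonal reflection in an affine subspace. The dimension $k$ of this subspace is invariant under conjugation by similarities, and a rigid motion conjugates $s$ to the reflection $R$ of $\mathbb R^k\times\mathbb R^{N-k}$. The pairs $(1,R)$ and $(-1,R)$ give $f\mapsto f\circ R$ and $f\mapsto f^*\circ R$. □

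As an illustration, take the functions $h_1(x,y)=j(x)-j(y)$ and $h_2(x,y)=x\cdot y$ averaged in [10]. Their parents are $j$ and the indicator function of $\{x+q=0\}$. The symmetry $f\mapsto f\circ U$ with $U(x,q)=(x+q,q-x)/\sqrt2$ fixes $h_1$ and sends $h_2$ to the zero function. It thus removes the coupling between $x$ and $y$, which no mapping from Theorem 3.2 can do to $h_2$.

The recentering $C_d$ with $d\neq0$ neither preserves nor reverses order. Indeed, $f\mapsto u_f$ is an order isomorphism. In terms of $u$, recentering fixes $0$ and $j$, but it turns a small nonnegative bump with its maximum at $d$ into a nonpositive function.

The assumption $N\ge2$ cannot be dropped. For $f\in\mathcal S^0_{1,0}$, let $\Theta f$ agree with $f$ on $(-\infty,0]$ and with $f^*$ on $[0,\infty)$. Then $u_{\Theta f}(z)=-\operatorname{sign}(z)u_f(z)$, so $\Theta$ is a symmetry. It is not of the form (3), since it sends $u=j$ to neither $j$ nor $-j$.

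The dependence on $f$ in Theorem 3.1(b) cannot be dropped either, as the bijection $u\mapsto u+u(0)+\nabla u(0)\cdot z$ of $K_N$ shows.

### 3.2 A key proposition

Let $X_N$ be the quotient of $C^{1,1}(\mathbb R^N)$ by the affine functions. Its norm is $\|u\|=\operatorname{ess\,sup}|\nabla^2u|$.

**Proposition 3.4** *Let $N\ge2$ and let $T:X_N\to X_{N'}$ be a surjective linear isometry. Then $N'=N$, and there exist $\varepsilon=\pm1$, $t>0$, an orthogonal $U$, and $d\in\mathbb R^N$ such that $Tu=\varepsilon t^{-2}u(tU\cdot+d)$ for all $u\in X_N$.*

The proof follows the classical route of Banach and Lamperti, from an isometry, through preservation of disjointness, to a weighted composition operator. Disjointness will be detected in a predual, so weak$^*$ continuity of $T$ has to be established first. The lemmas below do not use $N\ge2$, and so they apply to $T^{-1}$ as well.

Taking Hessians embeds $X_N$ in $L^\infty(\mathbb R^N;\mathrm{Sym}_N)$. By the Arzelà–Ascoli and Krein–Šmulian theorems, the image is weak$^*$ closed. Hence $X_N$ is the dual of the separable Banach space $Y_N\subset X_N^*$ of functionals

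$$u\mapsto\int\langle\tau(z),\nabla^2u(z)\rangle\,dz,\qquad\tau\in L^1(\mathbb R^N;\mathrm{Sym}_N).$$

Weak$^*$ convergence $u_k\rightharpoonup u$ means that the sequence is bounded and that the normalized representatives and their gradients converge locally uniformly. By the Krein–Šmulian theorem and separability, $\xi\in X_N^*$ belongs to $Y_N$ if and only if $\xi(u_k)\to0$ whenever $u_k\rightharpoonup0$. Normalized functions satisfy

$$|u(z)|\le\tfrac12\|u\||z|^2,\qquad|\nabla u(z)|\le\|u\||z|.\tag{4}$$

**Lemma 3.5** *For every normalized $u$ there exist $u_k\in C_c^\infty$ with $\limsup\|u_k\|\le\|u\|$ and $\nabla^2u_k\to\nabla^2u$ almost everywhere; in particular $u_k\rightharpoonup u$. If $u$ is smooth, one can have $u_k=u$ for $|z|\le k$. If $u$ vanishes on the unit ball, one can have $u_k=0$ for $|z|\le1-1/k$.*

**Proof.** Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_k(z)=\chi(k^{-1}\log|z|)$, with $\chi_k(0)=1$. Then $|\nabla\chi_k|\le C/(k|z|)$ and $|\nabla^2\chi_k|\le C/(k|z|^2)$, so (4) gives $\|\chi_ku\|\le(1+C'/k)\|u\|$. If $u$ is smooth, take $u_k=\chi_ku$. Otherwise, mollify $\chi_ku$ at a radius less than $1/k$. □

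**Lemma 3.6** *For every $\sigma\in Y_{N'}$, the functional $T_*\sigma=\sigma\circ T$ belongs to $Y_N$. Consequently, $T$ is a weak$^*$ homeomorphism and $T_*:Y_{N'}\to Y_N$ is a surjective isometry.*

Step 1 below is a form of the criterion of Godefroy and Talagrand [9] for uniqueness of preduals. Step 2 uses the fact that smooth cutoffs commute with differentiation up to terms of lower order, a device used in the Banach space theory of smooth functions by Bourgain [6].

**Proof.** Call a sequence $(v_k)$ in $X_N$ *tame* if $v_k\rightharpoonup0$ and $\sum_k|\nabla^2v_{k+1}-\nabla^2v_k|\le C$ almost everywhere, for some constant $C$. Subsequences of tame sequences are tame. Put $\xi=\sigma\circ T$.

*Step 1: $\xi(v_k)\to0$ for every tame sequence.* By weak$^*$ sequential compactness, it is enough to show that $v=0$ whenever $(v_k)$ is tame and $Tv_k\rightharpoonup Tv$. Weak$^*$ lower semicontinuity of the two norms gives, for every $w\in X_N$,

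$$\|w\|\le\liminf\|w-v_k\|,\qquad\|w+v\|\le\liminf\|w+v_k\|.$$

For $k_1<\dots<k_{2r}$, tameness gives $\|v_{k_1}-v_{k_2}+\dots+v_{k_{2r-1}}-v_{k_{2r}}\|\le C$. Sending $k_{2r},k_{2r-1},\dots,k_1$ to infinity, in this order, yields $r\|v\|\le C$. As $r$ is arbitrary, $v=0$.

*Step 2: $\xi(w_k)\to0$ if $w_k\rightharpoonup0$, all $w_k$ vanish outside one closed ball $B$, and all differences $w_k-w_l$ are of class $C^2$.* Here $w_k$ and $\nabla w_k$ tend to $0$ uniformly. If the claim fails, one can suppose that $\|w_k\|\le1$ and $\xi(w_k)\ge2\delta>0$ for all $k$.

Extend $\xi$ to a bounded functional $\widetilde\xi$ on $L^\infty(\mathbb R^N;\mathrm{Sym}_N)$. The sum of the moduli of its components is a positive functional $\omega$ on $L^\infty(\mathbb R^N)$ with $|\widetilde\xi(F)|\le\omega(|F|)$. Let $\nu$ be the finite measure that represents $\omega$ on continuous functions with compact support.

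The functions $\nabla^2(w_k-w_1)$ are continuous and bounded in $L^2(\nu)$. By Mazur's lemma, after replacing the $w_k$ by convex combinations of tails of the sequence, their Hessians differ from one fixed function by continuous functions that converge $\nu$-almost everywhere. This replacement preserves all the assumptions. By Egorov's theorem, after passing to a subsequence, there is a compact $Z\subset B$ with

$$\nu(B\setminus Z)<\delta,\qquad|\nabla^2(w_{k+1}-w_k)|<2^{-k}\ \text{ on }Z.$$

Choose $\chi_1,k_1,\chi_2,k_2,\dots$, in this order, so that $k_1<k_2<\dots$, each $\chi_i\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near $Z$, and

- $\chi_i=1$ on $\operatorname{supp}\chi_{i+1}$;
- $|\nabla^2(w_{k_{i+1}}-w_{k_i})|<2^{1-i}$ on $\operatorname{supp}\chi_{i+2}$;
- $|\nabla^2v_i-A_i|\le2^{-i}$ almost everywhere, where $v_i=\chi_iw_{k_i}$ and $A_i=\chi_i\nabla^2w_{k_i}$.

The second condition can be met because the inequality holds on $Z$ and its left side is continuous. The third holds for large $k_i$, by the product rule.

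At almost every $z$, the quantity $|A_{i+1}(z)-A_i(z)|$ is at most $2^{1-i}$ if $z\in\operatorname{supp}\chi_{i+2}$, and is zero if $z\notin\operatorname{supp}\chi_i$. At most two indices $i$ remain, and each contributes at most $2$. Since $(v_i)$ is bounded and tends to $0$ uniformly, it is tame. On the other hand, approximating the characteristic function of $B$ from above by continuous functions gives

$$\big|\widetilde\xi\big((1-\chi_i)\nabla^2w_{k_i}\big)\big|\le\int_B(1-\chi_i)\,d\nu<\delta.$$

Hence $\liminf\xi(v_i)\ge\delta$, which contradicts Step 1.

*Step 3: the $C^2$ assumption in Step 2 is not needed.* Let $w$ have compact support and let $w^{(l)}$ be its mollification at radius $1/l$. Step 2 applies to $w-w^{(l)}$, so $\xi(w^{(l)})\to\xi(w)$. Now let $w_k\rightharpoonup0$ have supports in one ball. Choose mollifications $\widetilde w_k$, at radii tending to $0$, with $|\xi(\widetilde w_k-w_k)|<1/k$. Step 2 applies to $(\widetilde w_k)$, and so $\xi(w_k)\to0$.

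*Step 4: the general case.* Take $\theta\in C_c^\infty$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$, and put $\theta_i(z)=\theta(4^{-i}z)$. For normalized $u$, (4) gives $\|\theta_iu\|\le C\|u\|$ with $C$ independent of $i$ and $u$. The sequence $((1-\theta_i)u)_i$ is tame, since each point lies in the supports of at most two of its consecutive differences.

Suppose that $u_k\rightharpoonup0$ are normalized and $\xi(u_k)\ge3\delta>0$. Given $i$, Step 3 provides $k$ with $|\xi(\theta_iu_k)|<\delta$. Step 1 then provides $l>i$ with $|\xi((1-\theta_l)u_k)|<\delta$. Thus $\xi((\theta_l-\theta_i)u_k)\ge\delta$. Repeating this with larger and larger $i$ produces a bounded sequence of functions, supported in disjoint annuli that escape to infinity, on which $\xi\ge\delta$. Such a sequence is tame, which contradicts Step 1.

Therefore $\xi\in Y_N$. Applying the same argument to $T^{-1}$ gives the remaining assertions. □

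The *support* of $\sigma\in Y_N$ is its support as a distribution. Call $\sigma'\in Y_N$ a *part* of $\sigma$ if

$$\|\sigma\|=\|\sigma'\|+\|\sigma-\sigma'\|.$$

Linear isometries preserve this relation. For a unit vector $e$ and $\rho\in L^1(\mathbb R^N)$, put

$$\sigma_{\rho,e}(u)=\int\rho\,\partial_e^2u\,dz.$$

If $\rho\ge0$, testing with $j$ shows that $\|\sigma_{\rho,e}\|=\int\rho$. The next lemma uses the representation of functionals by matrix-valued measures studied in [5]. For functionals given by measures, [5, Corollary 1.2] contains a support bound related to (b).

**Lemma 3.7** *Let $\sigma\in Y_N$ and $r>0$.*

*(a) There exist $\sigma_i\in Y_N$, each supported in an open ball of radius $r$, with $\sigma=\sum_i\sigma_i$ and $\|\sigma\|=\sum_i\|\sigma_i\|$.*

*(b) If $\sigma$ is supported in an open ball of radius $r$, then each part of $\sigma$ is supported in the concentric closed ball of radius $4r$.*

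*(c) The mapping $\rho\mapsto\sigma_{\rho,e}$ is injective. If $\rho\ge0$, the parts of $\sigma_{\rho,e}$ are exactly the functionals $\sigma_{\rho',e}$ with $0\le\rho'\le\rho$.*

**Proof.** By the Hahn–Banach and Riesz theorems, each $\sigma\in Y_N$ has a *representing measure*: a $\mathrm{Sym}_N$-valued measure $\tau$, of total variation at most $\|\sigma\|$, such that $\sigma(u)=\int\langle\nabla^2u,d\tau\rangle$ for $u\in C_c^\infty$. By Lemma 3.5 and dominated convergence, this identity holds for quadratic $u$ too.

(a) Take a locally finite smooth partition of unity $(\chi_i)$, with each $\chi_i$ supported in an open ball of radius $r$. Define

$$\sigma_i(u)=\sigma(\chi_iu)-\int\big\langle\nabla\chi_i\otimes\nabla u+\nabla u\otimes\nabla\chi_i+u\nabla^2\chi_i,\,d\tau\big\rangle.$$

For smooth $u$ this equals $\int\chi_i\langle\nabla^2u,d\tau\rangle$, so it vanishes on affine functions. The defining formula shows that $\sigma_i$ is bounded and sequentially weak$^*$ continuous, so $\sigma_i\in Y_N$. By Lemma 3.5, $\|\sigma_i\|\le\int\chi_i\,d|\tau|$, and hence $\sum\|\sigma_i\|\le\|\sigma\|$. The sum $\sum\sigma_i\in Y_N$ agrees with $\sigma$ on $C_c^\infty$, and therefore everywhere.

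(b) After a translation and a rescaling, the ball is the open unit ball. Take a normalized $u\in K_N$ with $\sigma(u)=\|\sigma\|$. Prescribe $(u,\nabla u)$ on $\{|z|\le1\}$ and $(0,0)$ on $\{|z|\ge4\}$. The inequality in Theorem 2.3 holds within each of these sets, because it holds for the values and gradients of any function in $K_N$. If $|a|\le1$ and $|b|\ge4$, then $|b-a|\ge3$, and by (4) its left side is at most

$$\tfrac12+\tfrac12|b-a|+\tfrac14\le\tfrac14|b-a|^2.$$

Thus there is $\widetilde u\in K_N$ equal to $u$ for $|z|\le1$ and to $0$ for $|z|\ge4$. The last assertion of Lemma 3.5, applied to $\widetilde u-u$, gives $\sigma(\widetilde u)=\|\sigma\|$. Consequently, every part $\sigma'$ of $\sigma$ satisfies $\sigma'(\widetilde u)=\|\sigma'\|$. If $\psi\in C_c^\infty\cap K_N$ is supported in $\{|z|>4\}$, then $\|\widetilde u\pm\psi\|\le1$, which forces $\sigma'(\psi)=0$.

(c) A finite signed measure $\nu$ with $\partial_e^2\nu=0$ is zero, because its Fourier transform is continuous and vanishes off a hyperplane. This gives injectivity. The functionals listed in the statement are clearly parts.

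Conversely, let $\sigma_{\rho,e}=\sigma_1+\sigma_2$ with $\|\sigma_1\|+\|\sigma_2\|=\int\rho$, and let $\tau_1,\tau_2$ be representing measures. Testing with $j_{e\otimes e}$ gives

$$\int\rho=\sum_i\int\langle e\otimes e,d\tau_i\rangle\le\sum_i|\tau_i|(\mathbb R^N)\le\int\rho.$$

By diagonalization, the only $M\in\mathrm{Sym}_N$ of dual norm $1$ with $e\cdot Me=1$ is $e\otimes e$. Thus $\tau_i=(e\otimes e)\nu_i$ with $\nu_i\ge0$. Then $\partial_e^2(\nu_1+\nu_2-\rho\,dz)=0$, so $\nu_1+\nu_2=\rho\,dz$. Hence $\nu_1=\rho'\,dz$ with $0\le\rho'\le\rho$, and $\sigma_1=\sigma_{\rho',e}$ by Lemma 3.5. □

**Lemma 3.8** *If $u,v\in C_c^\infty(\mathbb R^N)$ have disjoint supports, then at almost every point of $\mathbb R^{N'}$ at least one of $\nabla^2Tu$, $\nabla^2Tv$ vanishes.*

**Proof.** Take $r>0$ with $8r$ less than the distance between the supports. Fix a unit vector $e\in\mathbb R^{N'}$ and a strictly positive $\rho\in L^1(\mathbb R^{N'})$. Decompose $T_*\sigma_{\rho,e}=\sum\sigma_i$ as in Lemma 3.7(a), with $\sigma_i$ supported in an open ball $B_i$ of radius $r$. Each $T_*^{-1}\sigma_i$ is a part of $\sigma_{\rho,e}$. By Lemma 3.7(c), $\sigma_i=T_*\sigma_{\rho_i,e}$ with $\rho_i\ge0$ and $\sum\rho_i=\rho$.

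Fix $i$. The closed ball of radius $4r$ concentric with $B_i$ misses one of the two supports, say that of $u$. If $0\le\rho'\le\rho_i$, then $T_*\sigma_{\rho',e}$ is a part of $\sigma_i$, and Lemma 3.7(b) gives

$$\int\rho'\,\partial_e^2Tu\,dz=(T_*\sigma_{\rho',e})(u)=0.$$

So $\partial_e^2Tu=0$ almost everywhere on $\{\rho_i>0\}$. These sets cover almost all of $\mathbb R^{N'}$, and thus $(\partial_e^2Tu)(\partial_e^2Tv)=0$ almost everywhere.

Now let $e$ run through a countable dense set of directions. At almost every point, the product of the quadratic forms of $\nabla^2Tu$ and $\nabla^2Tv$ is the zero polynomial. Hence one of the factors is zero. □

**Lemma 3.9** *One has $N'=N$. There exist a measurable $\gamma:\mathbb R^N\to\mathbb R^N$, under which null sets have null preimages, and a measurable family of linear isometries $\Lambda_z$ of $\mathrm{Sym}_N$, such that for every $u\in X_N$,*

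$$\nabla^2Tu(z)=\Lambda_z\nabla^2u(\gamma(z))\quad\text{for almost every }z.\tag{5}$$

**Proof.** *Step 1: formula (5) for test functions.* Choose a countable $\mathbb Q$-linear subspace $E\subset C_c^\infty(\mathbb R^N)$ such that $E\cap C_c^\infty(B)$ is $\|\cdot\|$-dense in $C_c^\infty(B)$ for every rational open ball $B$. For $z$ outside one null set, the mapping $u\mapsto\nabla^2Tu(z)$ on $E$ is $\mathbb Q$-linear, is bounded by $\|u\|$, and has the property in Lemma 3.8. It extends to a linear $\ell_z:C_c^\infty\to\mathrm{Sym}_{N'}$ with $|\ell_zu|\le\|u\|$. For each $u\in C_c^\infty$, uniform approximation gives $\ell_zu=\nabla^2Tu(z)$ almost everywhere.

The distribution $\ell_z$ has order at most two, and it vanishes on at least one of any two disjoint rational balls. If it is nonzero, it is therefore a combination of derivatives of order at most two at a single point $\gamma(z)$. The functions $r^2\psi((\cdot-\gamma(z))/r)$, with $\psi\in C_c^\infty$, have norm independent of $r$. Letting $r\to\infty$ excludes the terms of order zero and one. So $\ell_zu=\Lambda_z\nabla^2u(\gamma(z))$ for a linear $\Lambda_z:\mathrm{Sym}_N\to\mathrm{Sym}_{N'}$. If $\ell_z=0$, put $\Lambda_z=0$ and $\gamma(z)=0$.

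If $u_k$ approximate $j_A$ as in Lemma 3.5, then $\Lambda_zA=\lim\ell_zu_k$. Hence $\Lambda_z$ is measurable in $z$ and has norm at most $1$. Where $\ell_z\ne0$, the point $\gamma(z)$ lies in a rational ball $B$ exactly when $\ell_z$ does not vanish on $E\cap C_c^\infty(B)$. So $\gamma$ is measurable.

*Step 2: $\Lambda_z$ is invertible.* Let $\Pi_z$ be the orthogonal projection of $\mathrm{Sym}_{N'}$ onto the orthogonal complement of the range of $\Lambda_z$. Fix $A\in\mathrm{Sym}_{N'}$ and a strictly positive integrable $\rho$. The functional

$$v\mapsto\int\rho(z)\langle\Pi_zA,\nabla^2v(z)\rangle\,dz$$

belongs to $Y_{N'}$. It vanishes on $T(C_c^\infty)$, which is weak$^*$ dense, and so it is zero. Taking $v=j_A$ gives $\Pi_zA=0$ almost everywhere. Thus $\Lambda_z$ is onto for almost every $z$, and $N'\le N$. The same argument for $T^{-1}$ gives $N'=N$, and so $\Lambda_z$ is invertible.

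*Step 3: null sets have null preimages.* Let $M(z)=(\Lambda_z^*)^{-1}I$. Choose a strictly positive $\rho$ with $\rho(1+|M|)$ integrable, and let $\nu$ be the image of $\rho\,dz$ under $\gamma$. By Lemma 3.6, the functional $u\mapsto\int\rho\langle M,\nabla^2Tu\rangle\,dz$ is given by some $\tau\in L^1(\mathbb R^N;\mathrm{Sym}_N)$. For $u\in C_c^\infty$, Step 1 turns this into

$$\int\langle I,\nabla^2u\rangle\,d\nu=\int\langle\tau,\nabla^2u\rangle\,dz.$$

Theorem 2.4 applies to the measure $I\nu-\tau\,dz$, whose singular part is $I$ times that of $\nu$. Since $I$ is positive definite, $\nu$ has no singular part. As $\rho>0$, null sets have null preimages under $\gamma$.

*Step 4: conclusion.* Given $u\in X_N$, write (5) for the functions $u_k$ of Lemma 3.5. The left sides converge weak$^*$ to $\nabla^2Tu$. By Step 3, the right sides converge boundedly and almost everywhere to $\Lambda_z\nabla^2u(\gamma(z))$. This proves (5).

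Let $\Lambda'_z$ be the contractions obtained in the same way for $T^{-1}$. Formula (5) for $u=T^{-1}j_A$ reads $A=\Lambda_z\Lambda'_{\gamma(z)}A$. Thus, almost everywhere, both $\Lambda_z$ and its inverse are contractions. □

**Proof of Proposition 3.4.** The extreme points of the unit ball of $\mathrm{Sym}_N$ are the symmetric orthogonal matrices, and $\pm I$ are the only isolated ones. So $\Lambda_zI=\varepsilon(z)I$ with $\varepsilon(z)=\pm1$, and $\nabla^2Tj=\varepsilon I$. Given a coordinate index $k$, choose $l\ne k$, which is possible since $N\ge2$. In the sense of distributions,

$$\partial_k\varepsilon=\partial_k\partial_l^2Tj=\partial_l(\partial_k\partial_lTj)=0.$$

Hence $\varepsilon$ is constant. Replacing $T$ by $\varepsilon T$, assume $\varepsilon=1$.

A matrix $A$ is positive semidefinite exactly when $|I-rA|\le1$ for small $r>0$. So $\Lambda_z$ is a linear automorphism of the positive semidefinite cone, and such automorphisms are well known to be congruences. As $\Lambda_zI=I$, one has $\Lambda_zA=U_z^TAU_z$ with $U_z$ orthogonal. In particular, $\Delta Tj_A=\operatorname{tr}A$. The entries of $\nabla^2Tj_A=\Lambda_zA$ are therefore bounded harmonic functions, and so they are constant. Thus $\Lambda_zA=U^TAU$ for one orthogonal $U$. After replacing $Tu$ by $(Tu)\circ U^T$ and $\gamma$ by $\gamma\circ U^T$, formula (5) becomes

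$$\nabla^2Tu=(\nabla^2u)\circ\gamma.$$

Fix $a\ne0$ and a nonzero $p\perp a$. Apply the last formula to the real and imaginary parts of $u(w)=-\exp(ip\cdot w)$. This gives $\nabla^2Tu=\exp(ip\cdot\gamma)\,p\otimes p$. Hence $\partial_a\nabla Tu=0$, and $\nabla^2Tu$ is invariant under translation by $a$. That is,

$$\exp\big(ip\cdot(\gamma(z+a)-\gamma(z))\big)=1\quad\text{for almost every }z.$$

Letting $p$ run through a countable dense subset of $a^\perp$ shows that $\gamma(z+a)-\gamma(z)\in\mathbb Ra$ for almost every $z$. By Fubini's theorem,

$$\gamma(z)-\gamma(z')\in\mathbb R(z-z')\tag{6}$$

for almost every pair $(z,z')$.

Choose distinct $z_1,z_2$ which satisfy (6) together, and each of which satisfies (6) with almost every $z$. There exist $t\in\mathbb R$ and $d\in\mathbb R^N$ with $\gamma(z_i)=tz_i+d$ for $i=1,2$. For almost every $z$, the vector $\gamma(z)-tz-d$ is a multiple of both $z-z_1$ and $z-z_2$. As $N\ge2$, these two vectors are independent for almost every $z$. So $\gamma(z)=tz+d$ almost everywhere, and $t\ne0$ because null sets have null preimages.

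Undoing the two replacements gives $Tu=\varepsilon t^{-2}u(tU\cdot+d)$. The sign of $t$ can be absorbed into $U$. □

### 3.3 Proof of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** If $N'=N$, the identity on convex parents is an isomorphism.

Conversely, by Theorems 2.1 and 2.2, an isomorphism can be viewed as a midpoint-preserving bijection $\Theta:K\to K'$. Here $K,K'$ are either $K_N,K_{N'}$ or their subsets of normalized functions. Put $Lu=\Theta u-\Theta0$. Then $L(u/2)=(Lu)/2$, and the formula $Lu=2^kL(2^{-k}u)$, for large $k$, extends $L$ to an additive and injective mapping on the linear span of $K$.

The set $K'=\Theta0+L(K)$ is symmetric about both $\Theta0$ and $0$. It is therefore invariant under translation by $2\Theta0$. This forces $\|\Theta0\|=0$, and so $L(K)=K'$. It follows that $L$ is a $\mathbb Q$-linear bijection between the spans and that $\|Lu\|=\|u\|$. Hence $L$ induces an additive surjective isometry $T:X_N\to X_{N'}$, which is linear by continuity.

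Proposition 3.4 now gives $N'=N$ and (3). In case (a), $u_{\Theta f}$ is normalized, so (3) is the same as (2). In case (b), formula (1) shows that any affine difference in (3) is produced by some $a,b,c$ with $a+b=d$.

Each mapping (2) acts on normalized functions as a linear isometric bijection. It is therefore an isomorphism and preserves all weighted averages. Finally, $\varepsilon$ is determined by $Tj=\varepsilon j$. The similarity $s$ is determined by the identity $\operatorname{supp}\nabla^2Tu=s^{-1}(\operatorname{supp}\nabla^2u)$ for $u\in C_c^\infty$. □

**Proof of Theorem 3.2.** The three kinds of mappings in (b) replace the parent $f$ by, respectively,

$$f^*\circ R,\qquad(y,p)\mapsto f^*(p,y),\qquad(x,q)\mapsto c\,f\big(t_1U_1x,\,(ct_2)^{-1}U_2q\big).$$

Call a linear bijection $W:\mathbb R^{m'}\times\mathbb R^{n'}\to\mathbb R^m\times\mathbb R^n$ *admissible* if it is block diagonal or block antidiagonal and its two nonzero blocks are positive multiples of orthogonal matrices. Then (b) says that

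$$\Theta f=t^{-2}f^{[\varepsilon]}(tW\cdot)\tag{7}$$

for some $\varepsilon=\pm1$, $t>0$, and admissible $W$. Below, parameters are encoded by the matrices $D,D'$ of Theorem 2.2.

Assume (7). Given $D$, admissibility provides $D'$ such that $U=D^{-\varepsilon}WD'$ is orthogonal. Then $(\Theta f)\circ D'=t^{-2}(f\circ D)^{[\varepsilon]}(tU\cdot)$. Theorems 2.2 and 3.1 give (a).

Assume (a). For every $D$, Theorems 2.2 and 3.1 provide $D'$ and $\varepsilon,t,U,d$ such that $(\Theta f)\circ D'=t^{-2}(C_d(f\circ D))^{[\varepsilon]}(tU\cdot)$. For finite and differentiable $f$, put $f_a(z)=f(z+a)-f(a)-\nabla f(a)\cdot z$. The formula then reads

$$\Theta f=t^{-2}(f_a)^{[\varepsilon]}(tW\cdot),\qquad W=D^\varepsilon UD'^{-1},\qquad a+D^2\nabla f(a)=Dd.\tag{8}$$

If $A$ is positive definite, then $(j_A)_a=j_A$, and so $\Theta j_A=j_{W^TA^\varepsilon W}$. Multiples of the identity show that $\varepsilon$ does not depend on $D$. General $A$ then show that $W$ does not depend on $D$, up to sign.

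Compare (8) for $D=I$ and $D=2I$, using subscripts $1$ and $2$. With $\kappa=\pm t_2/t_1$, where the sign does not depend on $f$, one obtains

$$f_{a_1}=\kappa^{-2}f_{a_2}(\kappa\,\cdot).$$

Take $f=\alpha j+\beta|\cdot|^4$ with $\alpha,\beta>0$. Its Hessian equals $\alpha I$ only at the origin, so comparing Hessians at $-a_1$ gives $a_2=\kappa a_1$. As $\beta\to0$, one has $a_1\to d_1/(1+\alpha)$ and $a_2\to2d_2/(1+4\alpha)$. Therefore

$$2(1+\alpha)d_2=\kappa(1+4\alpha)d_1\quad\text{for all }\alpha>0,$$

which forces $d_1=0$. Since $C_0$ is the identity on $\mathcal S^0_{m,n}$, the formula for $D=I$ gives (7) for all $f$.

It remains to check that $W$ is admissible. By (8), for every $D$ there is $D'$ with $W^TD^{-2\varepsilon}W=D'^{-2}$. Let $P_1,P_2$ and $P_1',P_2'$ be the orthogonal projections onto the factors of the two product spaces. The matrices $D^{-2\varepsilon}$ span the same space as $P_1,P_2$, so each $W^TP_iW$ is a linear combination of $P_1',P_2'$. It is also nonzero, singular, and positive semidefinite, and hence a positive multiple of $P_1'$ or of $P_2'$. The two values of $i$ give different projections, because the sum $W^TW$ is invertible. Thus each $P_iW$ vanishes on one factor and maps the other onto the range of $P_i$ by a positive multiple of an isometry. So $W$ is admissible. □
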